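\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\lk}{lk}


\begin{document}

\title{Deciding whether a simplicial $4$-polytope is (weakly) vertex-decomposable is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Provan and Billera introduced vertex-decomposability and weak $k$-decomposability as certificates of small diameter. Every simplicial $3$-polytope is vertex-decomposable, whereas De Loera and Klee found simplicial polytopes that are not even weakly vertex-decomposable. We prove that for every fixed $d\geq 4$ it is NP-complete to decide whether a simplicial $d$-polytope is vertex-decomposable, and likewise whether it is weakly vertex-decomposable. It is NP-hard even to distinguish polytopes with both properties from polytopes with neither. For every fixed $k\geq 1$ and $d\geq 2(k+2)^2+1$, weak $k$-decomposability of simplicial $d$-polytopes is also NP-complete. The reductions use transportation polytopes to control the order in which faces are shed.
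\end{abstract}

\section{Introduction}

The diameter of a polytope is a lower bound for the worst-case number of steps of the simplex method on it, and there are few general ways to certify that a diameter is small. In 1980 Provan and Billera \cite{PB} proposed one: dismantle the boundary of the polar simplicial polytope by deleting one small face at a time, keeping the complex pure throughout. Their strongest notion, vertex-decomposability, implies the Hirsch bound. Weak vertex-decomposability still gives a linear bound, and weak $k$-decomposability gives a polynomial bound for each fixed $k$.

All simplicial polytopes of dimension at most three are vertex-decomposable \cite{PB}. Lockeberg \cite{Lockeberg} found a $4$-polytope that is not (see also \cite{KK}), and the non-Hirsch polytopes of Santos \cite{Santos} are further examples. De Loera and Klee \cite{DK} showed that the polars of certain transportation polytopes fail the weak property too; the published version of their paper has an example in dimension four. H\"ahnle, Klee and Pilaud \cite{HKP} extended this to weak $k$-decomposability, in dimensions of order $k^2$.

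These examples raise the question of \emph{which} polytopes the method of Provan and Billera applies to. The obstruction in \cite{DK} is local and appears within three deletions, so one might hope for a list of such obstructions, at least in dimension four. We show that there is no efficiently testable characterization unless $\mathrm P=\mathrm{NP}$. For every fixed $d\geq4$, vertex-decomposability and weak vertex-decomposability of simplicial $d$-polytopes are NP-complete, and every property lying between the two is NP-hard (Theorem~\ref{main}). The bound on $d$ is best possible. Weak $k$-decomposability is NP-complete for fixed $k\geq1$ and $d\geq 2(k+2)^2+1$ (Theorem~\ref{main-k}).

The closest earlier results concern general complexes. Goaoc, Pat\'ak, Pat\'akov\'a, Tancer and Wagner \cite{GPPTW} proved that shellability and $k$-decomposability of pure complexes are NP-hard, and Pat\'ak and Tancer \cite{PT} proved that shellability of $3$-balls is NP-hard. Those reductions separate shellable from non-shellable complexes. Every polytope is shellable \cite{BM}, so we need a different source of hardness. We find it in a polytope that differs from the $4$-dimensional example of De Loera and Klee by one bistellar move. It is vertex-decomposable, but it has a facet at which no weak decomposition can end.

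Section~\ref{background} contains the definitions and the facts about connected sums that we need. In Section~\ref{guards} we use the polytope just mentioned to prescribe which vertex of a tetrahedron is shed first. Sections~\ref{hard-vd} and \ref{hard-k} contain the two reductions.

\section{Definitions and background}\label{background}

\subsection{(Weak) $k$-decomposability of simplicial complexes}

We identify a simplicial polytope with its boundary complex and refer to \cite{Ziegler} for general notions. As input to an algorithm, a polytope is given by the rational coordinates of its vertices. In fixed dimension its facets can then be listed in polynomial time.

For a face $\tau$ of a complex $\Delta$, the \textbf{deletion} $\Delta-\tau$ consists of the faces that do not contain $\tau$, and $\lk_\Delta(\tau)$ denotes the link. For a set $Y$ of vertices, $\Delta\setminus Y$ is the complex of faces disjoint from $Y$. We write $F-x$ and $F+x$ for removing or adding an element of a set, and $*$ for the join. In a simplicial polytope each ridge $R$ lies in exactly two facets $R+x$ and $R+y$. We call $x$ and $y$ the \textbf{apexes} of $R$.

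\begin{definition}[\cite{PB}]
Let $\Delta=\Delta_0$ be a pure complex. A \textbf{weak $k$-shedding sequence} consists of nonempty faces $\tau_i\in\Delta_{i-1}$, for $1\leq i\leq t$, with $|\tau_i|\leq k+1$, such that each $\Delta_i=\Delta_{i-1}-\tau_i$ is pure of the same dimension as $\Delta$, and $\Delta_t$ is a simplex. If one exists, $\Delta$ is \textbf{weakly $k$-decomposable}. For $k=0$ we speak of a \textbf{weak order} and of a \textbf{weakly vertex-decomposable} complex. Recursively, $\Delta$ is \textbf{vertex-decomposable} if it has a weak order in which every $\lk_{\Delta_{i-1}}(\tau_i)$ is vertex-decomposable.
\end{definition}

We say that $\tau_i$ is \textbf{shed} at step $i$, that the faces of $\Delta_i$ are \textbf{present} after that step, and that $\Delta_t$ is the \textbf{final facet}. Deleting $\tau$ from a pure complex preserves purity and dimension exactly when, for each facet $H\supseteq\tau$ and each $z\in\tau$, the ridge $H-z$ lies in a second facet. In a polytope, purity also gives the following rule, which underlies the examples of \cite{DK}:
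\begin{equation}\label{apex}
\text{as long as a ridge is present, at least one of its apexes is present.}
\end{equation}

Triangulated $2$-balls and $2$-spheres are vertex-decomposable, and so are joins of vertex-decomposable complexes \cite{PB}. Call a weak order of a $3$-dimensional complex \textbf{good} if each vertex has a $2$-ball or a $2$-sphere as its link when it is shed. A complex with a good order is therefore vertex-decomposable.

In fixed dimension all these properties are in NP. A weak shedding sequence is its own certificate. For vertex-decomposability one also supplies certificates for the links, and this recursion has bounded depth.

\begin{lemma}\label{suspension}
The bipyramid over a simplicial polytope $\Delta$ is weakly $k$-decomposable if and only if $\Delta$ is. It is vertex-decomposable if $\Delta$ is.
\end{lemma}

\begin{proof}
The bipyramid is the join of $\Delta$ with two poles, which gives the last claim. Shedding one pole leaves a cone over $\Delta$, to which any weak shedding sequence of $\Delta$ applies. Conversely, the final facet of a sequence for the bipyramid contains a pole $N$. The links of $N$ in the successive complexes are pure, starting with $\Delta$ and ending with a simplex. Step $i$ either leaves this link unchanged or deletes $\tau_i-N$ from it.
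\end{proof}

\subsection{Transportation polytopes}\label{transport}

The $2\times n$ \textbf{transportation polytope} with margins $(a_1,a_2)$ and $(b_1,\dots,b_n)$ is the set of nonnegative matrices with these row and column sums. Projection to the first row identifies it with
\[
\{x\in\mathbb R^n:\ 0\leq x_j\leq b_j,\ x_1+\dots+x_n=a_1\}.
\]
If $0<a_1<\sum_j b_j$ and no subset of the $b_j$ has sum $a_1$, this is a simple $(n-1)$-polytope. Let $u_j$ and $v_j$ stand for the constraints $x_j\leq b_j$ and $x_j\geq0$, and put $u_I=\{u_i:i\in I\}$ and $v_J=\{v_j:j\in J\}$. The facets of the polar are the sets $u_I\cup v_J$ for which
\begin{equation}\label{facets}
[n]=I\sqcup\{l\}\sqcup J\qquad\text{and}\qquad \sum_{i\in I}b_i<a_1<b_l+\sum_{i\in I}b_i .
\end{equation}

\subsection{Connected sums}

Let $F$ be a facet of a simplicial $d$-polytope $Q$. Removing the single face $F$ from $Q$ leaves a ball $\Pi$ with the same boundary as $F$. We call $\Pi$ a \textbf{plug} on $F$, and its vertices outside $F$ \textbf{inner}. To \textbf{plug} a facet of another simplicial $d$-polytope is to identify that facet with $F$ and replace it by $\Pi$, using new inner vertices. This is the usual connected sum. The following form of a standard construction will supply coordinates.

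\begin{lemma}\label{realize}
Fix $d$ and finitely many plugs. Given a rational simplicial $d$-polytope, one can compute in polynomial time a rational polytope realizing the complex obtained by either
\begin{enumerate}
\item stellar subdivision of a family of faces, no two in a common facet, or
\item plugging any family of facets.
\end{enumerate}
\end{lemma}

\begin{proof}
Put the origin in the interior, and let $\gamma$ be the gauge function of the polytope. Place the new vertices on its boundary, at barycenters in the first case and according to rational Schlegel diagrams in the second. These subdivisions of the old facets are regular \cite[Chapter 5]{Ziegler}. Thus there is a function $\eta$ on the boundary that is linear on the new simplices, zero at the old vertices, and strictly concave across each new ridge interior to an old facet. Its values at the new vertices can be taken from a fixed finite set of rationals.

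Extend $\eta$ to be positively homogeneous. For small $\varepsilon>0$, the function $\gamma-\varepsilon\eta$ is positive away from the origin and strictly convex across the cone over every ridge of the subdivision. These requirements are polynomially many linear inequalities in $\varepsilon$, with coefficients of polynomial size. So a suitable $\varepsilon$ can be computed, and $\{\gamma-\varepsilon\eta\leq1\}$ is the required polytope.
\end{proof}

We say that $\Pi$ \textbf{opens at} $p\in F$ if $Q$ has a weak order that starts with $p$ and whose final facet is the neighbor of $F$ across $F-p$.

\begin{lemma}\label{lift}
Suppose that a simplicial $d$-polytope $\Delta$ has a weak $k$-shedding sequence in which the facet $F$ is destroyed by shedding a single vertex $p$. Plug $F$ with a plug that opens at $p$. Inserting the inner vertices directly after $p$, in a suitable order, gives a weak $k$-shedding sequence of the new polytope with the same final facet. If $d=4$, and both the sequence and the opening order are good orders, then so is the new sequence.
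\end{lemma}

\begin{proof}
Let the opening order be $p,y_1,\dots,y_{r-1}$, with final facet $F-p+y_r$. We insert $y_1,\dots,y_r$. Until $p$ is shed, no subset of $F$ is shed, so the plug is intact and the complexes are pure. Let $\Delta_i$ be the original complex after $p$ is shed. The next complexes in the new sequence are
\[
\Delta_i\cup\bigl(Q\setminus\{p,y_1,\dots,y_j\}\bigr),\qquad 0\leq j<r,
\]
and they are pure. Shedding $y_r$ leaves $\Delta_i$.

For good orders, the link of $p$ changes only by subdivision of the triangle $F-p$. The link of $y_j$ is the one it has in the opening order if $j<r$, and is a triangle if $j=r$. All other links are unchanged.
\end{proof}

The lemma can be applied to several facets, one after another. The next lemma goes in the opposite direction: once a vertex of $F$ has been shed, the plug can only be emptied through the opposite ridge.

\begin{lemma}\label{exit}
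Consider a weak $k$-shedding sequence of a simplicial polytope containing a plug $\Pi$ on $F$, and assume that the final facet is not in $\Pi$. Suppose that a vertex $z\in F$ is shed while some facet of $\Pi$ is present. Let $H$ be the facet of $\Pi$ containing $F-z$. Then $H$ survives the shedding of $z$, and no facet of $\Pi$ is destroyed later than $H$. Moreover, $F-z$ is still present after the step that destroys $H$.
\end{lemma}

\begin{proof}
Suppose that a facet $H_0$ is destroyed by shedding $\tau$, and choose $x\in\tau$. The ridge $H_0-x$ survives this step, and hence so does its other facet $H_1$. Repeating this gives a path $H_0,H_1,\dots$ to the final facet. Each facet on the path outlives its predecessor, and so does the ridge that they share.

Start this path at any facet of $\Pi$ that is present just before $z$ is shed. It must leave $\Pi$ across a ridge of $F$. That ridge is present after $z$ is shed, so it is $F-z$. Hence the path passes through $H$ and leaves it across $F-z$. Since $z\notin H$, all the assertions follow.
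\end{proof}

\section{A transportation polytope that controls shedding orders}\label{guards}

In this section $d=4$ and only vertices are shed. The \textbf{first} vertex of a set is the one that is shed earliest.

Let $\Gamma$ be the polar of the $2\times5$ transportation polytope with margins $(11,13)$ and $(6,6,4,4,4)$. By \eqref{facets}, its $29$ facets are
\begin{itemize}
\item the sets $u_I\cup v_J$, where $I$ and $J$ are disjoint pairs in $[5]$ and $I\neq\{1,2\}$, and
\item the two sets $u_1v_3v_4v_5$ and $u_2v_3v_4v_5$.
\end{itemize}
The $4$-dimensional example of \cite{DK} has margins $(5,5)$ and $(2,2,2,2,2)$. It has three facets with $I=\{1,2\}$ in place of the last two. Let $\Pi_\Gamma$ be the plug obtained from $\Gamma$ by removing
\[
F_\Gamma=u_1u_3v_4v_5 .
\]

\begin{lemma}\label{opens}
The plug $\Pi_\Gamma$ opens at $v_4$ and at $v_5$, in both cases by a good order.
\end{lemma}

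\begin{proof}
Exchanging the indices $4$ and $5$ preserves $\Gamma$ and $F_\Gamma$, so it suffices to treat $v_5$. Its link is a $2$-sphere and its deletion is pure. We continue as in the table, which lists the triangles in the link of each vertex at the time it is shed. Each triangle is followed by a vertex that completes it to a facet surviving that step.
\begin{center}
\begin{tabular}{c|lll}
shed & \multicolumn{3}{l}{triangles of the link}\\ \hline
$u_4$ & $u_1v_2v_3\ (u_5)$ & $u_2v_1v_3\ (u_5)$ & $u_3v_1v_2\ (u_5)$\\
      & $u_5v_2v_3\ (u_1)$ & $u_5v_1v_3\ (u_2)$ & $u_5v_1v_2\ (u_3)$\\ \hline
$v_3$ & $u_2u_5v_1\ (v_4)$ & $u_2u_5v_4\ (v_1)$ & \\
      & $u_1u_5v_4\ (v_2)$ & $u_1u_5v_2\ (v_4)$ & \\ \hline
$u_2$ & $u_3v_1v_4\ (u_5)$ & $u_5v_1v_4\ (u_3)$ & \\ \hline
$v_1$ & $u_3u_5v_2\ (v_4)$ & $u_3u_5v_4\ (v_2)$ & \\ \hline
$u_5$ & $u_1v_2v_4\ (u_3)$ & $u_3v_2v_4\ (u_1)$ &
\end{tabular}
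\end{center}
Thus every deletion is pure. The link of $u_4$ is the cone from $u_5$ over the cycle $v_1v_2v_3$, with a triangle attached along each edge of the cycle. The other four links are cones over paths. So all five are $2$-balls. The final facet is $u_1u_3v_2v_4=F_\Gamma-v_5+v_2$.
\end{proof}

\begin{lemma}\label{closed}
Consider a weak order of a simplicial $4$-polytope containing the plug $\Pi_\Gamma$, with final facet outside the plug. If $u_3$ is the first vertex of $F_\Gamma$, then all facets of $\Pi_\Gamma$ have been destroyed before $u_3$ is shed.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{exit}, no facet of the plug outlives $H=u_1v_3v_4v_5$, and $H$ survives the shedding of $u_3$. An inner vertex is present only while some facet of the plug is present. Hence all six vertices of $\Gamma$ outside $H$ are shed while $u_1,v_3,v_4,v_5$ are still present.

Write $\{3,4,5\}=\{i,j,l\}$ so that $u_i,u_j,u_l$ are shed in this order, and consider the complex just after $u_j$ is shed. We apply \eqref{apex} four times.
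\begin{enumerate}
\item The ridge $u_1v_2v_l$ has apexes $u_i,u_j$. So $v_2$ has been shed.
\item The ridge $u_ju_lv_i$ has apexes $v_1,v_2$, and it was present until this last step. So $v_1$ is present.
\item The ridge $u_2v_1v_l$ has apexes $u_i,u_j$. So $u_2$ has been shed.
\item The ridge $u_jv_1v_l$ has apexes $u_2,u_i$. Just before $u_j$ was shed, it was present and both apexes were gone.
\end{enumerate}
The last statement contradicts \eqref{apex}. Every facet used here contains $v_1$ or $v_2$, so it differs from $F_\Gamma$ and belongs to the plug.
\end{proof}

The lemma leaves open the possibility that the plug is emptied from the inside. Two adjacent plugs cannot both be emptied in this way, which suggests the following construction.

Let $F$ be a tetrahedron and let $A\subseteq F$ have one or two elements. Subdivide $F$ with a new vertex $s$ into the four tetrahedra $F_z=F-z+s$, for $z\in F$. For each $z\notin A$, plug $F_z$ with a copy of $\Pi_\Gamma$, in such a way that $s$ plays the role of $u_3$ and each element of $A$ plays the role of $v_4$ or $v_5$. The result is a connected sum of a simplex with copies of $\Gamma$, minus the facet $F$. It is therefore a plug on $F$, which we call a \textbf{guard} with \textbf{allowed set} $A$.

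\begin{proposition}\label{guard}
Let $\Delta'$ be obtained from a simplicial $4$-polytope $\Delta$ by placing a guard with allowed set $A$ on a facet $F$.
\begin{enumerate}
\item A good order of $\Delta$ in which the first vertex of $F$ lies in $A$ extends to a good order of $\Delta'$ with the same final facet.
\item In every weak order of $\Delta'$ with final facet outside the guard, some vertex of $F$ is shed, and the first one lies in $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $p\in A$ be the first vertex of $F$. The subdivision by $s$ is a plug coming from a simplex, and it opens at $p$ by a good order. By Lemma~\ref{lift} we may shed $s$ directly after $p$. Then $p$ is the first vertex of each $F_z$ with $z\notin A$, so Lemmas~\ref{lift} and \ref{opens} apply to these facets.

(2) The five vertices of $F+s$ cannot all lie in the final facet. Let $z$ be the first of them. We must show that $z\in A$.

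Suppose that $z=s$, and choose distinct $y,y'\in F\setminus A$. By Lemma~\ref{closed}, the plugs on $F_y$ and $F_{y'}$ have lost all their facets before $s$ is shed. The triangle $F_y\cap F_{y'}$ is then present and lies in no facet, contradicting purity.

Suppose that $z\in F\setminus A$. When $z$ is shed, $s$ is present, and hence so is a facet of the guard. Let $H$ be the facet of the guard containing $F-z$. It belongs to the plug on $F_z$ and does not contain $s$. By Lemma~\ref{exit}, no facet of the guard outlives $H$. So $s$ is shed while $H$ is present. Thus $s$ is the first vertex of $F_z$, and the plug on $F_z$ still has a facet at that time. This contradicts Lemma~\ref{closed}.
\end{proof}

\section{Hardness of (weak) vertex-decomposability}\label{hard-vd}

\begin{theorem}\label{main}
Fix $d\geq4$. Given a Boolean formula, one can construct in polynomial time a rational simplicial $d$-polytope that is vertex-decomposable if the formula is satisfiable, and is not weakly vertex-decomposable otherwise. In particular, vertex-decomposability and weak vertex-decomposability of simplicial $d$-polytopes are both NP-complete.
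\end{theorem}

The reduction passes through an ordering problem. An \textbf{ordering system} is a finite set of variables together with constraints of the forms
\[
x<y,\qquad \min(x,y)<z,\qquad z<\max(x,y),
\]
each involving distinct variables. It is \textbf{solvable} if some linear order of the variables satisfies all the constraints. It is \textbf{planar} if the incidence graph between variables and constraints is planar.

Without planarity, such systems are close to the polygraphs of Papadimitriou \cite{Papadimitriou}. The assignment of edges to nodes in the next proof follows the constraint logic of Hearn and Demaine \cite{HD}.

\begin{lemma}\label{ordering}
Solvability of planar ordering systems is NP-hard.
\end{lemma}

\begin{proof}
Planar $3$-SAT \cite{Lichtenstein} remains NP-complete when each clause has two or three literals and each variable occurs in exactly three clauses, twice with one sign and once with the other \cite{DJPSY}. Draw the incidence graph of such a formula in the plane, and subdivide each edge once.

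We ask for each edge to be \emph{owned} by exactly one of its endpoints, subject to a condition at each node. Writing $e_i$ for the statement that the node owns its $i$th edge, the conditions are
\begin{itemize}
\item $e_1\vee e_2$ at each node of degree two,
\item $e_1\vee(e_2\vee e_3)$ at each clause of size three, and
\item $e_1\vee(e_2\wedge e_3)$ at each variable, where the first edge corresponds to the literal that occurs once.
\end{itemize}
These conditions can be met exactly when the formula is satisfiable. Indeed, a subdivision node prevents a variable and a clause from both owning their ends of the same occurrence. Each variable owns all occurrences of one of its literals, and declaring that literal false satisfies the formula. Conversely, given a satisfying assignment, let variables own their ends of false occurrences and clauses their ends of true occurrences. Give the remaining edges to the subdivision nodes.

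We now build the ordering system. At each node $P$, introduce a variable $\ell_{P,e}$ for every incident edge $e$, and call these variables $\ell_1,\ell_2$ and possibly $\ell_3$. If $P$ has degree two, put $q=\ell_2$. Otherwise introduce a new variable $q$, with the constraint $\min(\ell_2,\ell_3)<q$ at a clause, and the constraints $\ell_2<q$ and $\ell_3<q$ at a variable. In all cases add two variables $s,s'$ with
\[
\min(\ell_1,q)<s,\qquad \min(\ell_1,q)<s'.
\]
All of this can be drawn in a small disk around $P$ whose boundary meets $\ell_1,s,\ell_2,\ell_3,s'$ in this cyclic order, omitting $\ell_3$ in degree two. Thus $s$ and $s'$ occupy the two corners beside the first edge.

Each edge at $P$ has an occupied corner on at least one side, and on both sides if $P$ has degree two. Every edge $e=PP'$ has an endpoint of degree two. So it has a side on which both corners are occupied, say by $s_P$ and $s_{P'}$. On that side add a variable $r_e$ with
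\[
s_P<r_e,\qquad s_{P'}<r_e,\qquad r_e<\max(\ell_{P,e},\ell_{P',e}).
\]
These constraints can be drawn in a strip along $e$, so the system is planar.

Given a valid ownership, list the variables in six consecutive groups:
\begin{enumerate}
\item the $\ell_{P,e}$ for which $P$ owns $e$;
\item the $q$ at nodes of degree three whose parenthesized condition holds;
\item all $s$ and $s'$;
\item all $r_e$;
\item the remaining $\ell_{P,e}$;
\item the remaining $q$.
\end{enumerate}
This order satisfies every constraint.

Conversely, given a solution, let $P$ own $e=PP'$ if $\ell_{P,e}<\ell_{P',e}$. Put $\mu=\min(\ell_1,q)$ at $P$. If $P$ does not own $e$, then $\ell_{P,e}>r_e>s_P>\mu$. So $P$ owns every edge with $\ell_{P,e}\leq\mu$. If $\mu=\ell_1$, the first alternative of the condition at $P$ holds. If $\mu=q$, the definition of $q$ shows that the second alternative holds.
\end{proof}

Next we need a ball whose boundary vertices can be shed in any order. Let $T$ be a triangulated $2$-sphere, and form the cone over $T$ with apex $\hat\emptyset$. For each nonempty face $\sigma\in T$, in order of decreasing dimension, stellarly subdivide $\sigma+\hat\emptyset$ with a new vertex $\hat\sigma$. The result is a $3$-ball $L$ with boundary $T$. Its facets are
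\begin{equation}\label{Lfacets}
\sigma_j\cup\{\hat\sigma_j,\dots,\hat\sigma_3\},\qquad 0\leq j\leq 3,
\end{equation}
where $\sigma_0\subset\sigma_1\subset\sigma_2\subset\sigma_3$ are faces of $T$ with $|\sigma_i|=i$.

\begin{lemma}\label{free}
For each $Y\subseteq V(T)$, the complex $L\setminus Y$ is pure of dimension three, and the link in it of every $x\in V(T)\setminus Y$ is a $2$-ball. The complex $L\setminus V(T)$ has a good order that can be computed in polynomial time.
\end{lemma}

\begin{proof}
In a facet \eqref{Lfacets}, replacing a vertex $y\in\sigma_j$ by $\widehat{\sigma_j-y}$ gives another facet. Doing this for each vertex of $Y$ proves purity.

The link of $x$ has three kinds of triangles. Below, $e$ and $t$ denote edges and triangles of $T$ containing $x$.
\begin{itemize}
\item The triangles $\{\hat x,\hat e,\hat t\}$ with $e\subset t$ form a disk.
\item For each edge $e=xy$ with $y\notin Y$, the two triangles $\{y,\hat e,\hat t\}$ form the cone from $y$ over a boundary path of this disk. These paths have no edges in common.
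\item For each triangle $t=xyy'$ with $y,y'\notin Y$, the triangle $\{y,y',\hat t\}$ is then attached along the two consecutive boundary edges $y\hat t$ and $\hat ty'$.
\end{itemize}
Each attachment leaves a disk.

Finally, $L\setminus V(T)$ is the cone from $\hat\emptyset$ over the barycentric subdivision of $T$. Delete the vertices of this $2$-sphere in the reverse of a canonical ordering \cite{FPP}, stopping at a triangle. Each deletion leaves a $2$-ball. The links in the cone are cones over cycles or paths, so the order is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{suspension} we may assume $d=4$. By Lemma~\ref{ordering} we may start from a planar ordering system. Replace it by the disjoint union of two copies of itself.

\medskip\noindent\emph{A triangulation of the $2$-sphere.}
Draw the incidence graph in the plane. Replace the node of each constraint by new vertices as follows, marking certain edges as \emph{arcs}.
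\begin{itemize}
\item For $x<y$, use one vertex $m$ and the arcs $x\to m$ and $m\to y$.
\item For $\min(x,y)<z$, use a triangular face $x'y'z'$ and the arcs $x\to x'$, $y\to y'$ and $z'\to z$.
\item For $z<\max(x,y)$, use a \emph{wheel} of four triangular faces, with center $c$ and rim $x',z',y',b$ in this cyclic order. Use the arcs $x'\to x$, $y'\to y$, $z\to z'$ and $c\to b$.
\end{itemize}
This is a simple plane graph. Add edges until it is a triangulation $T$ of the sphere. The specified triangles remain faces.

\medskip\noindent\emph{The polytope.}
Form the ball $L$ from $T$ and add the cone over $T$ from a new vertex $N$. For each wheel, stellarly subdivide the edge $Nc$ with a new vertex $a$. Call the resulting sphere $\Sigma$. Then $\Sigma-N$ consists of $L$ and, for each wheel, a \emph{cap} with the four facets
\[
acx'z',\qquad acy'z',\qquad acx'b,\qquad acy'b .
\]
Obtain $\Delta$ from $\Sigma$ by placing guards on the following facets, which are all distinct.
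\begin{itemize}
\item For each arc $x\to y$, put $e=xy$ and choose a triangle $t\supset e$ of $T$. Guard $\{x,y,\hat e,\hat t\}$ with allowed set $\{x\}$.
\item For each triangle $t=x'y'z'$ of a min-constraint, guard $t+\hat t$ with allowed set $\{x',y'\}$.
\item In each cap, guard $acx'z'$ with allowed set $\{x',z'\}$, and guard $acy'z'$ with allowed set $\{y',z'\}$.
\end{itemize}
The sphere $T$ can be realized as a rational $3$-polytope in polynomial time \cite{DG}. We obtain $\Delta$ from its bipyramid by five applications of Lemma~\ref{realize}: three to form $L$, one for the caps and one for the guards. So $\Delta$ is a $4$-polytope, and rational coordinates for it can be computed in polynomial time.

\medskip\noindent\emph{A weak order gives a solution.}
Suppose that $\Delta$ has a weak order. Let $\lambda(x)$ be the step at which $x$ is shed, with $\lambda(x)=\infty$ for the vertices of the final facet. The final facet lies in at most one guard. So Proposition~\ref{guard}(2) applies to all the guards belonging to one of the two copies of the system, and we work in that copy.

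Each arc $x\to y$ gives $\lambda(x)<\lambda(y)$. This handles the constraints $x<y$. Each guarded triangle gives $\min(\lambda(x'),\lambda(y'))<\lambda(z')$, and its arcs then give $\min(\lambda(x),\lambda(y))<\lambda(z)$.

Consider a wheel. Both $x'$ and $y'$ are shed, since they are tails of arcs. Suppose that both are shed before $z'$. By the two guards in the cap, $a$ and $c$ are still present after $x'$ and $y'$ have been shed. By the arc $c\to b$, so is $b$. But $acx'b$ and $acy'b$ are facets of $\Delta$, so the ridge $acb$ has apexes $x'$ and $y'$. This contradicts \eqref{apex}. Hence
\[
\lambda(z)<\lambda(z')<\max(\lambda(x'),\lambda(y'))<\max(\lambda(x),\lambda(y)).
\]
Thus $\lambda$ satisfies all the constraints strictly. Breaking the ties at $\infty$ gives a solution.

\medskip\noindent\emph{A solution gives a good order.}
Number the variables $1,2,\dots$ according to a solution. Give each primed vertex the value of its variable plus or minus $1/3$, as its arc requires. Give each vertex $m$ a value strictly between those of its two variables, and give all vertices $c$ and $b$ larger values than the rest, with $c<b$. Breaking ties gives a linear order of $V(T)$ that respects all arcs. In this order $\min(x',y')<z'$ on each guarded triangle, and $z'<\max(x',y')$ on each wheel.

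In $\Sigma$, first shed $N$, whose link is a $2$-sphere. Then shed $V(T)$ in the order just described, inserting each cap vertex $a$ directly after the vertex $z'$ of its wheel. Finish with the good order of $L\setminus V(T)$ from Lemma~\ref{free}.

We check the middle stage. While a cap vertex $a$ is present, so are $c$, $b$ and at least one of $x',y'$. The present part of the rim is therefore a cycle or a path with at least one edge, and the present part of the cap is its join with the edge $ac$. So the current complex is the union of some $L\setminus Y$ with pure $3$-dimensional pieces of caps, and it is pure.

When $a$ is shed, its link is the cone from $c$ over a path. When $x\in V(T)$ is shed, its link is the $2$-ball of Lemma~\ref{free}, unless $x$ lies on the rim of a present cap. In that case we must add the cone from $a$ over the path formed by $c$ and the present rim neighbors of $x$. This path has at least one edge and lies in the boundary of the $2$-ball, since each triangle of $T$ is in only one facet of $L$. So the link is again a $2$-ball.

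We thus have a good order of $\Sigma$. The first vertex of every guarded facet lies in its allowed set. By Proposition~\ref{guard}(1), $\Delta$ has a good order and is vertex-decomposable.
\end{proof}

For later use, note that the final facet of this good order is the one supplied by Lemma~\ref{free}. It is a facet of $\Delta$ that can be computed without knowing whether the system is solvable.

\section{Hardness of weak $k$-decomposability}\label{hard-k}

\begin{theorem}\label{main-k}
Fix $k\geq1$ and $d\geq2(k+2)^2+1$. Weak $k$-decomposability of simplicial $d$-polytopes is NP-complete.
\end{theorem}

By Lemma~\ref{suspension} we may assume that $d=2m+1$ with $m=(k+2)^2$. The plan is to force the relevant shedding faces to contain a fixed set of $k$ vertices. This leaves room for only one further vertex, and so brings us back to Theorem~\ref{main}. We first need a plug that cannot be opened by faces of dimension between $1$ and $k$.

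Let $Q$ be the polar of the simple polytope
\[
\{x\in[0,2]^d:\ x_1+\dots+x_d\leq 2m+1\},
\]
which is a $2\times(d+1)$ transportation polytope after adding a slack variable. Let $u_j$ and $v_j$ be as in Section~\ref{transport}, and let $p$ correspond to the last inequality. The facets of $Q$ are
\begin{itemize}
\item the sets $u_I\cup v_{[d]\setminus I}$ with $|I|\leq m$, and
\item the sets $\{p\}\cup u_I\cup v_J$, where $I$ and $J$ are disjoint and $|I|=|J|=m$.
\end{itemize}
Remove one facet $F=\{p\}\cup u_{I_0}\cup v_{J_0}$. We call the resulting plug a \textbf{lock} with \textbf{key} $p$. The proof of the second part of the next lemma adapts the argument of \cite[Theorem 11]{HKP}.

\begin{lemma}\label{lock}
A lock on $F$ opens at its key $p$. In every weak $k$-shedding sequence of a polytope containing the lock, with final facet outside the lock, the vertex $p$ is shed, and $F-p$ is still present after that step.
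\end{lemma}

\begin{proof}
In $Q$, shed $p$, then the $u_j$ with $j\notin I_0$, and then the $v_j$ with $j\in I_0$. At each step after the first, exchanging $u_j$ and $v_j$ turns a destroyed facet into a surviving one. So this is a weak order. Its final facet $u_{I_0}\cup v_{[d]\setminus I_0}$ contains $F-p$.

Now consider a sequence as in the statement. At any time, let $\mathcal I$ be the family of nonempty sets $I$ for which $u_I$ or $u_I+p$ has been shed. Define $\mathcal J$ in the same way for the $v_j$. All inner vertices are eventually shed as single vertices, and these include the $m+1$ vertices $u_j$ with $j\notin I_0$. So there is a first step after which one of the two families is nonempty and has no common element. We claim that $p$ is shed before this step.

Suppose not. A step changes at most one of the families. The argument below is symmetric in $u$ and $v$, so assume that $\mathcal I$ has no common element, while some index $j$ lies in every member of $\mathcal J$. Take a member of $\mathcal I$ and, for each of its elements, another member avoiding that element. These at most $k+2$ sets have no common element, and their union $U$ has size at most $(k+1)(k+2)\leq m-1$.

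At least $m+1$ indices lie outside $U+j$. Choose among them a set $J\neq J_0$ of size $m$. The face $v_J+p$ is present, because $p$ has not been shed and $j\notin J$. It contains an inner vertex, so it lies in a present facet $\{p\}\cup u_I\cup v_J$ of the lock. The set $I$ omits exactly one element of $[d]\setminus J$, and $U\subseteq[d]\setminus J$. Hence $I$ contains one of the chosen members of $\mathcal I$, and the facet is not present after all. This proves the claim.

Consequently, when $p$ is shed, at most one of the inner vertices $u_j$ has been shed. So some facet of the lock is present, and Lemma~\ref{exit} shows that $F-p$ survives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-k}]
The proof of Theorem~\ref{main} provides a $4$-polytope $\Delta$ and a facet $\sigma_0$ with the following properties. If the formula is satisfiable, then $\Delta$ has a weak order ending at $\sigma_0$. Otherwise it has no weak order. We construct a $d$-polytope $\Lambda$ that is weakly $k$-decomposable exactly when $\Delta$ has a weak order ending at $\sigma_0$.

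Put $h=d-4$, so that $h\geq2k+3$. Take the $h$-dimensional cross-polytope with opposite vertices $e_i,\bar e_i$, and put
\[
E=\{e_1,\dots,e_h\},\qquad \varphi=E-e_h,\qquad \rho=\{e_1,\dots,e_k\},\qquad w=\bar e_h .
\]
Let $\Theta$ be obtained by stellarly subdividing the facet $E$ with a new vertex $g$. The ridge $\varphi$ of $\Theta$ has apexes $g$ and $w$. In the $d$-polytope $\Delta*\Theta$, stellarly subdivide the face $\sigma_0+g$ with a new vertex $g'$, and call the result $\Lambda_0$.

Below, $\sigma$ denotes a facet of $\Delta$ and $\theta$ a facet of the cross-polytope. Fix a facet $\sigma_1\neq\sigma_0$. Obtain $\Lambda$ from $\Lambda_0$ by placing
\begin{itemize}
\item a lock with key $g$ on $\sigma_1\cup(E-e_i+g)$ for each $i<h$, and
\item a lock with key $w$ on each $\sigma\cup\theta$ such that $w\in\theta$ and either $\rho\not\subseteq\theta$ or $\sigma=\sigma_0$.
\end{itemize}
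The join is realized by the free sum, so Lemma~\ref{realize} gives coordinates for $\Lambda$ in polynomial time.

\medskip\noindent\emph{From $\Delta$ to $\Lambda$.}
Let $x_1,\dots,x_t$ be a weak order of $\Delta$ ending at $\sigma_0$. We claim that
\[
g,\quad \rho+x_1,\dots,\rho+x_t,\quad w,\quad e_1,\quad g',\quad e_2,\dots,e_{h-1},\quad x_1,\dots,x_t
\]
is a weak $k$-shedding sequence of $\Lambda_0$. After $g$ is shed, the facets are the $\sigma\cup\theta$ with $\theta\neq E$, and the $\sigma_0\cup(E-e_i+g')$ with $1\leq i\leq h$. For each later step, we show how to replace any vertex of the shed face in a destroyed facet to obtain a surviving facet.
\begin{itemize}
\item For $\rho+x_j$, only facets of the form $\sigma\cup\theta$ are destroyed. Replace $e_i\in\rho$ by $\bar e_i$, and replace $x_j$ as in the weak order of $\Delta$. After these $t$ steps, $\sigma\cup\theta$ is present exactly when $\theta\neq E$ and either $\rho\not\subseteq\theta$ or $\sigma=\sigma_0$.
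\item Replace $w$ by $e_h$, unless $\theta=\varphi+w$. In that case $\sigma=\sigma_0$, and we replace $w$ by $g'$.
\item Replace $e_1$ by $\bar e_1$ in $\sigma\cup\theta$, and by $e_i$ in $\sigma_0\cup(E-e_i+g')$.
\item The vertex $g'$ now lies only in $\sigma_0\cup(E-e_1+g')$. Replace it by $\bar e_1$.
\end{itemize}
What remains is the join of $\Delta$, the edge $\bar e_1e_h$, and the cross-polytope on the indices $2,\dots,h-1$. The rest of the sequence is a weak order of this join, which proves the claim. Every locked facet is destroyed by shedding its key. By Lemmas~\ref{lift} and \ref{lock}, $\Lambda$ is weakly $k$-decomposable.

\medskip\noindent\emph{From $\Lambda$ to $\Delta$.}
Consider a weak $k$-shedding sequence of $\Lambda$. At most one lock contains the final facet. By Lemma~\ref{lock}, both $g$ and $w$ are shed as vertices. Moreover, if a face $\tau$ lies in two locked facets with the same key and does not contain that key, then $\tau$ is not shed before the key.

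Every subset of $\sigma_1\cup\varphi$ of size at most $k+1$ misses at least two of $e_1,\dots,e_{h-1}$. It therefore lies in two locked facets with key $g$. So the ridge $\sigma_1\cup\varphi$ is present after $g$ is shed. Its apexes in $\Lambda$ are $g$ and $w$, so \eqref{apex} shows that $w$ is shed after $g$.

Now let $\tau\subseteq\sigma\cup\varphi$ have size at most $k+1$. Choose $j$ with $k<j<h$ and $e_j\notin\tau$, and let $\theta,\theta'$ be $\varphi+w$ and $\varphi-e_j+\bar e_j+w$.
\begin{itemize}
\item If $\tau$ misses some $e_i\in\rho$, it lies in the two locked facets $\sigma\cup(\theta-e_i+\bar e_i)$ and $\sigma\cup(\theta'-e_i+\bar e_i)$.
\item If $\tau\subseteq\sigma_0\cup\varphi$, it lies in the two locked facets $\sigma_0\cup\theta$ and $\sigma_0\cup\theta'$.
\end{itemize}
All these locks have key $w$. Since $|\rho|=k$, the only faces of $\Delta*\varphi$ that can be shed before $w$ have the form $\rho+x$ with $x\in V(\Delta)\setminus\sigma_0$.

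Consider any time up to and including the shedding of $w$, and let $X$ be the set of those $x$ for which $\rho+x$ has been shed. For $\pi\in\Delta$, the face $\pi\cup\varphi$ is present exactly when $\pi\in\Delta\setminus X$. The facet $\sigma_0$ belongs to $\Delta\setminus X$. If $\pi\not\subseteq\sigma_0$, the only facets of $\Lambda$ containing $\pi\cup\varphi$ are
\[
(\sigma\cup\varphi)+g\quad\text{and}\quad(\sigma\cup\varphi)+w,\qquad\text{with }\sigma\supseteq\pi .
\]
Purity of the current complex therefore implies that $\Delta\setminus X$ is pure of dimension three. Once $w$ is shed, none of these facets remains, so $\Delta\setminus X$ is the simplex $\sigma_0$. The vertices of $X$, in the order in which they appeared, form a weak order of $\Delta$ ending at $\sigma_0$.
\end{proof}

We have not tried to minimize the dimension in Theorem~\ref{main-k}. Its proof does not extend to the stronger notion of $k$-decomposability in \cite{PB}, which is inherited by links. The link of the key in $Q$ is one of the polytopes of \cite{HKP} that are not weakly $k$-decomposable, so the locks are unavailable there. We leave open the complexity of that stronger property for polytopes when $k\geq1$.

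\begin{thebibliography}{99}

\bibitem{BM} H. Bruggesser and P. Mani. Shellable decompositions of cells and spheres. \emph{Math. Scand.}, 29:197--205, 1971.

\bibitem{DJPSY} E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. \emph{SIAM J. Comput.}, 23:864--894, 1994.

\bibitem{DG} G. Das and M. T. Goodrich. On the complexity of optimization problems for 3-dimensional convex polyhedra and decision trees. \emph{Comput. Geom.}, 8:123--137, 1997.

\bibitem{DK} J. A. De Loera and S. Klee. Transportation problems and simplicial polytopes that are not weakly vertex-decomposable. \emph{Math. Oper. Res.}, 37:670--674, 2012. First version: Not all simplicial polytopes are weakly vertex-decomposable, arXiv:1203.1676.

\bibitem{FPP} H. de Fraysseix, J. Pach, and R. Pollack. How to draw a planar graph on a grid. \emph{Combinatorica}, 10:41--51, 1990.

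\bibitem{GPPTW} X. Goaoc, P. Pat\'ak, Z. Pat\'akov\'a, M. Tancer, and U. Wagner. Shellability is NP-complete. \emph{J. ACM}, 66(3), 2019.

\bibitem{HKP} N. H\"ahnle, S. Klee, and V. Pilaud. Obstructions to weak decomposability for simplicial polytopes. \emph{Proc. Amer. Math. Soc.}, 142:3249--3257, 2014. arXiv:1206.6143.

\bibitem{HD} R. A. Hearn and E. D. Demaine. \emph{Games, Puzzles, and Computation}. A K Peters, 2009.

\bibitem{KK} V. Klee and P. Kleinschmidt. The $d$-step conjecture and its relatives. \emph{Math. Oper. Res.}, 12:718--755, 1987.

\bibitem{Lichtenstein} D. Lichtenstein. Planar formulae and their uses. \emph{SIAM J. Comput.}, 11:329--343, 1982.

\bibitem{Lockeberg} E. R. Lockeberg. \emph{Refinements in boundary complexes of polytopes}. PhD thesis, University College London, 1977.

\bibitem{Papadimitriou} C. H. Papadimitriou. The serializability of concurrent database updates. \emph{J. ACM}, 26:631--653, 1979.

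\bibitem{PT} P. Pat\'ak and M. Tancer. Shellability is hard even for balls. In \emph{Proceedings of the 55th ACM Symposium on Theory of Computing}, 2023.

\bibitem{PB} J. S. Provan and L. J. Billera. Decompositions of simplicial complexes related to diameters of convex polyhedra. \emph{Math. Oper. Res.}, 5:576--594, 1980.

\bibitem{Santos} F. Santos. A counterexample to the Hirsch conjecture. \emph{Ann. of Math. (2)}, 176:383--412, 2012.

\bibitem{Ziegler} G. M. Ziegler. \emph{Lectures on Polytopes}. Graduate Texts in Mathematics 152, Springer, 1995.

\end{thebibliography}

\end{document}
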